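# Hebbian spike timing-dependent plasticity can build reciprocal assemblies from nearly uniform networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortical neurons are reciprocally connected more often than chance predicts, yet Hebbian spike timing-dependent plasticity (STDP) makes the two synapses of a reciprocal pair compete. We prove that this rule can nevertheless create reciprocal connectivity from spontaneous activity alone. We work in the slow-learning theory of Ocker, Litwin-Kumar and Doiron, keeping paths of every length and hard bounds on the weights. The neurons are identical, fire at fixed rates and may all connect to one another. Total weight is conserved, and the initial weights are uniform up to sufficiently small independent perturbations.

When one collective mode dominates the instability of the uniform network, we show that all motifs of a large network follow a single deterministic trajectory after a logarithmic delay. For subcritical linear Poisson neurons with exponential synapses and a balanced exponential STDP window, the deciding quantity is

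$$\chi=\frac{g(\tau_--\tau_+)}{2\left(\tau_s+(1-g)\tau_+\right)}.$$

Here $g$ is the recurrent gain, $\tau_s$ is the synaptic time constant, and $\tau_+<\tau_-$ are the widths of potentiation and depression. We exclude the degenerate value $\chi=2$. Loops of every length emerge above chance if $\chi>1$ and below chance if $\chi<1$. If $\chi>2$, the limiting network is exactly symmetric and approaches the set of threshold graphs, in which every connection is reciprocal and a positive fraction of neurons forms a fully connected assembly. For sufficiently weak coupling at fixed $\chi$, we identify the final circuit to any prescribed accuracy and prove that large finite networks stay near it forever.

## Author Summary

Hebbian STDP strengthens a synapse when its presynaptic neuron fires first, and weakens it otherwise. It is therefore expected to produce one-way connections, unlike those found in cortex. We show that this expectation can fail in a large network. Neurons with slightly stronger inputs share more activity, and under a suitably asymmetric STDP window shared activity strengthens connections in both directions. In a model with conserved total weight and nearly uniform initial connections, we find exactly when this collective effect overcomes the competition within pairs. When it is strong enough, the network forms a reciprocally connected assembly without being trained.

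## Introduction

Local cortical circuits contain an excess of reciprocal pairs and densely connected groups of neurons [1,2]. Classical pair-based STDP seems poorly suited to explain this, since it favors one direction of each reciprocal pair [3]. Kozloski and Cecchi argued that under uncorrelated drive it weakens loops of all lengths, and concluded that other mechanisms must account for the cortical data [4].

Ocker, Litwin-Kumar and Doiron developed a self-consistent theory of STDP driven by internally generated spike train covariances [5]. They obtained equations for two-synapse motifs by truncating the covariances, closing the motif hierarchy and ignoring the weight bounds. These equations showed that two-synapse loops can transiently potentiate. They left open whether longer loops must weaken meanwhile, and suggested that balanced STDP, maintained by metaplasticity, might form assemblies. Their reduced theory exposes instabilities of unstructured connectivity [5,6], but does not determine the circuit that results.

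Later work obtained assemblies in other ways. Ocker and Doiron trained them with correlated inputs and showed that Hebbian STDP then maintains them [7]. Ravid Tannenbaum and Burak expanded the synaptic drift to all orders and found spontaneous assemblies in simulations with temporally symmetric STDP [8]. Assemblies also arise in other models with symmetric [9] or triplet [10] rules, and pairwise analysis shows that unbalanced or shifted windows can promote loops [11]. To our knowledge, it has not been proved that a balanced, temporally asymmetric Hebbian rule can create a reciprocal assembly from unstructured weights.

We give such a proof for all-to-all networks with conserved total weight and small initial disorder. We first derive the large-network trajectory of every motif, without truncation or moment closure. We then follow this trajectory through the saturation of the weights. In this setting, the results confirm the suggestion of [5] about assemblies and show that longer loops need not weaken.

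## Results

We first state two theorems for general pair-based rules and linear response kernels. We then apply them to the standard exponential model. All proofs are in Methods.

### Spiking covariance drives a constrained flow of the weights

The synapse from neuron $j$ to neuron $i$ has weight $W_{ij}/N$, and we allow autapses for convenience. We treat $W$ as a kernel on the neurons with their uniform probability measure, so that $(XY)_{ij}=N^{-1}\sum_k X_{ik}Y_{kj}$. The same notation applies on any probability space. We write $\langle W\rangle$ for the mean, and $\|W\|$, $\|W\|_{\rm op}$, $\|W\|_\infty$ for the $L^2$, operator and supremum norms.

Let $L(s)$ be the STDP window, with $s=t_{\rm post}-t_{\rm pre}$. As in the motif theory of [5], all neurons have the same fixed rate $r$, interaction kernel $K$ and autocovariance $C^0$. Put $K^-(s)=K(-s)$. After rescaling time, slow-learning averaging [12] and linear response theory [13,14] give the drift [5,8]

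$$F(W)=\sum_{m+n\ge1}S_{mn}W^m(W^\top)^n,\qquad S_{mn}=\int L(s)\,\big(K^{*m}*C^0*(K^-)^{*n}\big)(s)\,ds.\tag{1}$$

The truncation in [5] retains $S_{10}$, $S_{01}$ and $S_{11}$.

Fix $0<g<G$, and put $p=g/G$ and $\rho=\sqrt{gG}$. We confine the weights to

$$\mathcal W=\{W:\ 0\le W\le G,\ \langle W\rangle=g\},$$

on which $\|W\|\le\rho$. The dynamics are

$$\dot W=F(W)-\theta(t),\quad\text{with hard bounds at }0\text{ and }G.\tag{2}$$

The scalar $\theta(t)$ conserves the mean weight. This is global subtractive normalization [15]. It absorbs the chance-coincidence term $r^2\int L$, so it can also be read as metaplastic control of the balance between potentiation and depression.

A *motif* is a directed graph without self-loops or repeated arcs. Its *strength* is $\int\prod_{j\to i}W(x_i,x_j)$, and its *chance level* is $g^m$ if it has $m$ synapses. A loop of length $\ell$ has strength $\operatorname{tr}W^\ell$. Following [5], $q^{\rm con}$, $q^{\rm div}$ and $q^{\rm ch}$ are the strengths of the convergent, divergent and chain motifs, minus $g^2$.

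### A single trajectory governs every motif

We sum the contributions of forward paths, backward paths and common inputs:

$$P=\sum_{m\ge1}S_{m0}g^{m-1},\qquad D=-\sum_{n\ge1}S_{0n}g^{n-1},\qquad \Gamma=\sum_{m,n\ge1}S_{mn}g^{m+n-1}.$$

Define

$$\chi=\Gamma/D,\quad k=\min(1,\chi-1),\quad \lambda=\max(P+D,\ P+\Gamma-D),\quad \lambda_0=S_{10}+|S_{01}|.$$

Near the uniform network, $\lambda$ is the fastest growth rate of neurons' degrees. The rate $\lambda_0$ governs perturbations that leave all degrees unchanged. We assume:

**(A)** $\sum|S_{mn}|\rho_1^{m+n}<\infty$ for some $\rho_1>\rho$; $D>0$; $\chi\ne2$; and $\lambda>\max(0,\lambda_0)$.

**(B)** The initial weights are $W_{ij}(0)=g+\sigma N^{-\alpha}(\xi_{ij}-\langle\xi\rangle)$. The $\xi_{ij}$ are independent copies of a bounded variable with mean $0$ and variance $1$. The exponent satisfies

$$\alpha\ge0,\qquad \alpha>\frac{\lambda_0}{2(\lambda-\lambda_0)}.$$

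The constant $\sigma>0$ is arbitrary if $\alpha>0$. If $\alpha=0$, it is sufficiently small, independently of $N$.

Give $\mathbb R$ the standard Gaussian measure. Once the neurons are ordered, we identify them with $N$ consecutive intervals of equal measure, so that $W$ becomes a kernel on $\mathbb R^2$.

**Theorem 1.** *Under (A), there is a solution $(U_t)_{t\in\mathbb R}$ of Eq. (2) on the Gaussian line, depending only on $(S_{mn})$, $g$ and $G$, with the following properties.*

*(a) Under (B), there are deterministic times $T_N=\lambda^{-1}(\alpha+\frac12)\log N+\mathrm{const}$ and an ordering of the neurons, determined by their initial degrees, such that*

$$\sup_{t\in J}\|W(T_N+t)-U_t\|\to0\quad\text{in probability}\tag{3}$$

*for every bounded interval $J$. In particular, every motif strength converges.*

*(b) As $t\to-\infty$, $U_t(x,y)=g+e^{\lambda t}(x+ky)+O(e^{2\lambda t})$ in $L^2$. Its motifs satisfy, for every $\ell\ge2$,*

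$$\begin{aligned}(q^{\rm con},q^{\rm ch},q^{\rm div})&=(1,k,k^2)\,e^{2\lambda t}+O(e^{3\lambda t}),\\ \operatorname{tr}U_t^\ell&=g^\ell+\ell k g^{\ell-2}e^{2\lambda t}+O(e^{3\lambda t}).\end{aligned}\tag{4}$$

The initial disorder thus decides which neuron takes which role, but leaves no trace on the limiting architecture. The whole motif hierarchy collapses onto one curve. At the onset of structure, loops of all lengths lie above chance if $\chi>1$ and below chance if $\chi<1$.

### Strong common input produces a reciprocal assembly

Put

$$\varphi_\ell=\sum_{m+n=\ell}S_{mn},\qquad \Phi(z)=\sum_{\ell\ge1}\varphi_\ell z^\ell .$$

Then $F(W)=\Phi(W)$ for symmetric $W$. We call a kernel in $\mathcal W$ *nested* if it is symmetric and nondecreasing in each variable. A *threshold kernel* is a nested kernel with values in $\{0,G\}$. These are the limits of threshold graphs [16].

**Theorem 2.** *Assume (A), $\chi>2$, and $\varphi_\ell\ge0$ for all $\ell\ge2$.*

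*(a) Every $U_t$ is nested. There is $q>0$ such that, for all $t\ge0$, every motif with $m$ synapses that contains $\nu$ disjoint pairs of adjacent synapses has strength at least $g^m(1+q)^\nu$. In particular,*

$$\operatorname{tr}U_t^\ell\ge g^\ell(1+q)^{\lfloor\ell/2\rfloor}\qquad(\ell\ge2).$$

*(b) Suppose also that $\varphi_3>0$ and $\Phi'>0$ on $[-\rho,\rho]$. Then the $L^2$ distance from $U_t$ to the set of threshold kernels tends to zero as $t\to\infty$.*

*(c) In addition to the hypotheses of (b), suppose that*

$$|S_{01}|+G\sum_{m+n\ge2}|S_{mn}|\rho^{m+n-2}\le S_{10}/12.\tag{5}$$

*Then $U_t$ converges to a single threshold kernel. Under (B), Eq. (3) holds with $J=[0,\infty)$.*

A threshold kernel has connection probability $p$, and all its connections are reciprocal. Reciprocal pairs therefore exceed chance by the largest possible factor, $1/p$. By monotonicity, the neurons split into a fully connected assembly and a periphery with no internal connections. Counting connections shows that the assembly contains a fraction between $1-\sqrt{1-p}$ and $\sqrt p$ of the neurons.

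### A sharp criterion for balanced Hebbian STDP

The *exponential model* consists of linear Poisson neurons with $K(s)=\tau_s^{-1}e^{-s/\tau_s}\mathbf 1_{s>0}$ and the additive window

$$L(s)=\tau_+^{-1}e^{-s/\tau_+}\mathbf 1_{s>0}-\tau_-^{-1}e^{s/\tau_-}\mathbf 1_{s<0},\qquad \tau_->\tau_+.$$

We absorb $r$ into the unit of learning time, so that $C^0=\delta$. We assume $gG<1$, which keeps every network in $\mathcal W$ subcritical. The window is exactly balanced, and every post-before-pre pair causes depression. In a weakly coupled isolated pair, the difference between the two synapses grows at the leading-order rate $S_{10}-S_{01}>0$.

**Corollary 3.** *In the exponential model,*

$$\chi=\frac{g(\tau_--\tau_+)}{2\left(\tau_s+(1-g)\tau_+\right)}.\tag{6}$$

*If $\chi\ne2$, then (A) holds. If $\chi>2$, the hypotheses of Theorem 2(a,b) hold, with no further restriction on the coupling.*

For example, take $\tau_s=5$, $\tau_+=15$ and $\tau_-=100$ ms. Loops are promoted for $g>8/23$, and the assembly regime is $g>16/29$. At $g=0.7$, condition (B) admits every $\alpha\ge0.28$.

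A weight decay $-\mu W$ lowers both $\lambda$ and $\lambda_0$ by $\mu$ and leaves $\chi$ unchanged. For $\lambda_0<\mu<\lambda$, Theorems 1 and 2(a) therefore also cover small disorder that does not shrink with $N$.

At weak coupling we can identify the final circuit on both sides of each threshold. Let $z_p$ satisfy $\mathbb P(Z>z_p)=p$ for a standard Gaussian $Z$.

**Theorem 4.** *In the exponential model without decay, fix $\tau_s$, $\tau_+$, $p\in(0,1)$, $\varepsilon>0$, and $\chi>0$ with $\chi\ne2$. Put $g=pG$ and determine $\tau_-$ from Eq. (6). For every sufficiently small $G$ there is $t_0$ such that, under (B), with probability tending to one,*

$$\sup_{t\ge T_N+t_0}\Big\|\,W(t)/G-\mathbf 1\big\{x+ky>z_p\sqrt{1+k^2}\big\}\Big\|\le\varepsilon .$$

In this circuit, a pair is reciprocally connected with probability

$$\mathbb P(Z_1>z_p,\ Z_2>z_p),\qquad \operatorname{corr}(Z_1,Z_2)=\frac{2k}{1+k^2},$$

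for jointly standard Gaussian $Z_1,Z_2$. This probability increases strictly with the correlation. It is below the chance value $p^2$ for $\chi<1$, above it for $\chi>1$, and equal to $p$ for $\chi>2$. Every degree of overrepresentation up to the maximum is attained.

Finally, Eq. (2) is the slow-learning limit of a spiking network. Let neuron $i$, with spike train $y_i$, fire with intensity

$$r+\frac1N\sum_jW_{ij}\big[(K*y_j)(t^-)-r\big].$$

The offset holds all stationary rates at $r$. Each pair of distinct spikes adds $\eta L(t_i-t_j)$ to $W_{ij}$, and after each spike $W$ is projected onto $\mathcal W$. There are no spikes before time $0$.

**Proposition 5.** *In the exponential model with $G<1$ and fixed $N$, the process $W(Nt/(r\eta))$ converges to the solution of Eq. (2) as $\eta\to0$, in probability and uniformly on bounded intervals.*

The results above therefore hold for this spiking network, up to any prescribed finite horizon for each $N$, if $\eta_N\to0$ fast enough.

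## Discussion

### Why pairs do not predict networks

Three instabilities compete near the uniform network. Individual synapses split at rate $\lambda_0$. Differences between in- and out-degrees grow at rate $P+D$. Equal changes in both degrees grow at rate $P+\Gamma-D$, helped by common input.

In the assembly regime the first two can remain unstable. However, structure takes a time of order $\log N$ to appear, so a difference in rates becomes a power of $N$ in amplitude. The symmetric mode saturates the weights before the others become visible. This is why an analysis of isolated pairs gives the wrong answer here.

### Plasticity of motifs

On symmetric networks, Eq. (2) is constrained gradient ascent on $\sum_\ell\varphi_\ell\operatorname{tr}W^{\ell+1}/(\ell+1)$, a weighted count of loops. General gradient flows of kernels are studied in [17], and threshold graphs asymptotically maximize motif densities [18]. Neither fact determines where a given trajectory ends. The main difficulty in Theorem 2(b) is to exclude equilibria with blocks of intermediate weights. It is also known that symmetric variation in connection probabilities gives excess reciprocity [19]. Our results show how a temporally asymmetric rule can generate that variation.

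### Scope of the theory

Fixed sparse anatomy, heterogeneous rates and spike noise at a fixed learning rate are not covered. For integrate-and-fire neurons, Eq. (1) remains a linear response approximation. Without condition (5), our long-time statements take $N\to\infty$ before $t\to\infty$.

The mechanism produces one assembly, and it requires a broad depression window or a high gain. With $\tau_s=5$, $\tau_+=15$ and $\tau_-=30$ ms, loops are promoted only for $g>8/9$.

## Methods

Constants $C,c>0$ may change between lines and never depend on $N$. We write $|A|$ for the probability of a set. An entry of a kernel is *interior* if it lies strictly between the bounds.

### The constrained flow

By (A), $F$ is Lipschitz, with some constant $\Lambda$, on an $L^2$ ball of radius greater than $\rho$. A product of $\ell\ge2$ kernels from $\mathcal W$ is bounded by $G^2\rho^{\ell-2}$. Hence $\|F\|_\infty$ is bounded on $\mathcal W$.

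Precisely, Eq. (2) means that $F(W)-\dot W$ lies in the normal cone of $\mathcal W$ at $W$. Every such normal vector is constant on the interior entries, and that constant is $\theta$.

We use the standard theory of Lipschitz perturbations of maximal monotone operators [20]. Each initial kernel has a unique Lipschitz solution, and two solutions separate at most as $e^{\Lambda t}$. Almost everywhere in time,

$$\langle F(W),\dot W\rangle=\|\dot W\|^2,\qquad \|F(W)-\dot W\|\le\|F(W)\|.\tag{7}$$

On bounded intervals, the solution is the $L^2$ limit as $h\to0$ of the projected Euler scheme

$$W\mapsto\operatorname{clip}_{[0,G]}\big(W+h(F(W)-\theta)\big).\tag{8}$$

Here $\theta\in[\inf F(W),\sup F(W)]$ is chosen to preserve the mean.

We also need to compare a solution $W$ with a curve $V$ that ignores the bounds. Suppose $V$ lies in the above ball, $\langle V\rangle=g$, and $\dot V=F(V)-\langle F(V)\rangle$. Let $\bar V$ be its projection onto $\mathcal W$. The normal vector $n=F(W)-\dot W$ satisfies $\langle V-W,n\rangle\le\langle V-\bar V,n\rangle$. Therefore

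$$\frac d{dt}\|W-V\|^2\le2\Lambda\|W-V\|^2+C\operatorname{dist}(V,\mathcal W).\tag{9}$$

### Linearization at the uniform network

Write $W=g+X$ with $\langle X\rangle=0$. Split $X=X_d+X_c$, where $X_d(x,y)=a(x)+b(y)$, $a=X1$ and $b=X^\top1$. The remainder $X_c$ has zero row and column means. Both projections are bounded in all three norms, and $\|X_d\|\le2\|X\|_{\rm op}$.

Until a bound is reached, $\dot X=\mathcal LX+Q(X)$, where $\mathcal L$ is linear and $Q$ is of at least second order. A factor $X$ between two constant kernels vanishes. Thus only the first and last positions of each product in Eq. (1) contribute to $\mathcal L$. Collecting them gives

$$\mathcal LX_c=S_{10}X_c+S_{01}X_c^\top,\qquad \mathcal L\binom ab=\begin{pmatrix}P+\Gamma&-D\\ \Gamma-D&P\end{pmatrix}\binom ab .$$

The matrix has eigenvectors $(1,1)$ and $(1,\chi-1)$, with eigenvalues $P+\Gamma-D$ and $P+D$. So $(1,k)$ belongs to $\lambda$. We write the other eigenvector as $(1,k')$ and its eigenvalue as $\lambda'<\lambda$.

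Up to subtraction of its mean, $Q$ is a convergent sum of products with at least two factors $X$ or $X^\top$. For small $\|X\|_{\rm op}$ and $\|Y\|_{\rm op}$, telescoping gives

$$\|Q(X)-Q(Y)\|_*\le C(\|X\|_{\rm op}+\|Y\|_{\rm op})\|X-Y\|_*,\tag{10}$$

where $\|\cdot\|_*$ is either the $L^2$ or the operator norm. For small $\|X\|_\infty$,

$$\|Q(X)\|_\infty\le C\|X\|_\infty^2,\qquad \|Q(X)_d\|_\infty\le C\|X\|_\infty\|X\|_{\rm op}.\tag{11}$$

The last bound uses $\|A_1\cdots A_\ell1\|_\infty\le\|A_1\|_\infty\prod_{j\ge2}\|A_j\|_{\rm op}$.

### Construction of the limiting trajectory

Let $u$ be a function with mean $0$ and variance $1$. In the orthonormal basis $(1,u)$, the kernel

$$V^u=g+a\,u(x)+b\,u(y)+d\,u(x)u(y)$$

is the matrix $\left(\begin{smallmatrix}g&b\\a&d\end{smallmatrix}\right)$, where $a,b,d$ are now scalars. Products and transposes preserve this form. The flow without bounds therefore closes exactly on $v=(a,b,d)$, through an equation that does not depend on $u$.

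Its linearization has eigenvalues $\lambda$, $\lambda'$ and $S_{10}+S_{01}$, and $\lambda$ is strictly the largest. For sufficiently negative $t_*$, the equation

$$v(t)=e^{\lambda t}(1,k,0)+\int_{-\infty}^te^{(t-s)\mathcal L}Q(v(s))\,ds\qquad(t\le t_*)\tag{12}$$

is a contraction on a ball for the norm $\sup e^{-\lambda t}|v(t)|$. Its solution is $v(t)=e^{\lambda t}(1,k,0)+O(e^{2\lambda t})$, and defines a curve $V^u_t$.

This kernel lies in $[0,G]$ wherever $|u(x)|,|u(y)|\le ce^{-\lambda t}$. Clip it, and restore its mean by mixing with $0$ or $G$. Markov's inequality then gives $\operatorname{dist}(V_t^u,\mathcal W)\le C_\beta e^{\beta t}$ for every $\beta>0$, where $C_\beta$ depends on finitely many moments of $u$. By Eq. (9), every solution $W$ satisfies

$$\|W_t-V^u_t\|\le e^{\Lambda(t-s)}\|W_s-V^u_s\|+C_\beta e^{\beta t},\qquad s\le t\le t_*.\tag{13}$$

Using an approximation of arbitrarily high order to overcome the rate $\Lambda$ follows an idea of Grenier [21].

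Take $u(x)=x$ on the Gaussian line and write $V_t=V_t^u$. Start a solution $U^{(n)}$ at time $-n$, within $O(e^{-\beta n})$ of $V_{-n}$ for every $\beta$. For $n'>n$, Eq. (13) gives

$$\|U_t^{(n')}-U_t^{(n)}\|\le C_\beta e^{\Lambda(t+n)-\beta n}.$$

Taking $\beta>\Lambda$ shows that $U^{(n)}$ converges to a solution $U$ with

$$\|U_t-V_t\|\le C_\beta e^{\beta t}\qquad(t\le t_*,\ \beta>0).\tag{14}$$

The same estimate shows that Eq. (14) determines $U$ uniquely. The three two-synapse motifs of $V_t$ are $(a^2,ab,b^2)$, and its loop strengths are traces of powers of the $2\times2$ matrix. This proves Theorem 1(b).

### Convergence of finite networks

We prove Theorem 1(a). Increase $\lambda_0$ slightly, if necessary, so that it is nonzero and the inequalities in (A) and (B) still hold. Put

$$\zeta(t)=\sigma N^{-\alpha}e^{\lambda_0t},\qquad \epsilon(t)=\sigma N^{-\alpha-1/2}e^{\lambda t},\qquad \kappa=\frac{\sqrt{1+k'^2}}{|k-k'|}.$$

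Define $T_N$ by $\kappa\epsilon(T_N)=1$, and $t_1$ by $\epsilon(t_1)=1/\log N$. Then $T_N-t_1=O(\log\log N)$, and (B) gives $\zeta(t_1)\le N^{-c}$.

**Initial data.** A matrix with bounded independent centered entries has spectral norm $O(\sqrt N)$ with high probability [22]. With Hoeffding's inequality, this gives, with high probability,

$$\|X(0)\|_{\rm op}\le C\epsilon(0),\quad \|X_d(0)\|_\infty\le C\epsilon(0)\sqrt{\log N},\quad \|X(0)\|_\infty\le C\zeta(0).$$

These constants do not depend on $\sigma$.

The coefficient of $(1,k)$ in the initial degrees is the vector $\psi=(b-k'a)/(k-k')$. Up to sign and centering, $\psi_i/(\kappa\epsilon(0))$ equals

$$\frac{1}{\sqrt{N(1+k'^2)}}\sum_j(\xi_{ji}-k'\xi_{ij}).$$

Any two of these sums share only two variables. They are therefore asymptotically independent standard Gaussians, with bounded moments of all orders.

It follows that $\|\psi\|/(\kappa\epsilon(0))\to1$ in probability. The empirical distribution and moments of $u^N=\psi/\|\psi\|$ converge in probability to the Gaussian ones. Order the neurons by $u^N$, so that $u^N\to x$ in $L^2$. Define $T$ by $e^{-\lambda T}=\|\psi\|$. Then $T-T_N\to0$ in probability.

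**No weight reaches a bound before $t_1$.** Put $B=\zeta+\epsilon\sqrt{\log N}$. Its supremum and integral on $[0,t_1]$ are $o(1)$ if $\alpha>0$, and at most $C\sigma+o(1)$ if $\alpha=0$.

Suppose $\|X\|_\infty\le MB$ up to time $t\le t_1$. Duhamel's formula and Eq. (10) give

$$\|X(t)\|_{\rm op}\le C\epsilon(t)+C\int_0^te^{\lambda(t-s)}\|X(s)\|^2_{\rm op}\,ds.$$

A continuity argument yields $\|X\|_{\rm op}\le C\epsilon$. Eq. (11) then gives

$$\begin{aligned}\|X_d(t)\|_\infty&\le C\epsilon(t)\sqrt{\log N}+CM\epsilon(t)\int_0^tB,\\ \|X_c(t)\|_\infty&\le C\zeta(t)+CM^2\Big(\zeta(t)\int_0^t\zeta+\epsilon(t)^2\log N\Big).\end{aligned}$$

Choose $M$ large, then $\sigma$ small if $\alpha=0$, and then $N$ large. These bounds improve the supposition to $\|X\|_\infty\le MB/2$, while $MB<\min(g,G-g)$. Hence the supposition holds throughout $[0,t_1]$, and no bound is reached.

**The leading mode takes over.** Let $Z(t)=W(t)-V^{u^N}_{t-T}$. By the choice of $u^N$ and $T$, the component of $Z(0)$ with eigenvalue $\lambda$ is $O(\epsilon(0)^2)$.

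Choose $\gamma>0$ with $\lambda-\gamma>\max(0,\lambda_0,\lambda')$. Note that $\epsilon(0)\le e^{-\gamma t}$ on $[0,t_1]$. By Eq. (10), the ratio $\varrho=\|Z\|_{\rm op}/\epsilon$ satisfies

$$\varrho(t)\le Ce^{-\gamma t}+C\int_0^t\epsilon(s)\varrho(s)\,ds.$$

Gronwall's inequality gives $\varrho(t)\le Ce^{-\gamma t}$, which also controls $\|Z_d\|$. The $L^2$ version of Eq. (10) now gives

$$\|Z_c(t)\|\le C\zeta(t)+C\int_0^te^{\lambda_0(t-s)}\epsilon(s)\big(\|Z_c(s)\|+\epsilon(s)e^{-\gamma s}\big)\,ds.$$

Thus $\|Z_c\|\le C(\zeta+\epsilon^2e^{-\gamma t})$, and $\|Z(t_1)\|\le N^{-c}$.

**Passage through the bounds.** Apply Eq. (13), starting at $t_1$. Since $T-t_1=O(\log\log N)$, each fixed large $n$ satisfies, with high probability,

$$\|W(T-n)-V^{u^N}_{-n}\|\le o(1)+C_\beta e^{-\beta n}.$$

Also $V_{-n}^{u^N}\to V_{-n}$. By Eq. (14), for $t\ge-n$,

$$\|W(T+t)-U_t\|\le e^{\Lambda(t+n)}\big(o(1)+C_\beta e^{-\beta n}\big).$$

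Take $\beta>\Lambda$, let $N\to\infty$, and then let $n\to\infty$. Solutions are Lipschitz in time, so $T$ may be replaced by $T_N$. Motif strengths are $L^2$-continuous on $\mathcal W$, which completes the proof of Theorem 1. ∎

### Nested structure and overrepresentation of motifs

We prove Theorem 2(a). Here $k=1$ and $\lambda=\Phi(g)/g$. Eq. (12) preserves $a=b$, so $V_t$ is symmetric. For a nested kernel with rows $W_x=W(x,\cdot)$, write

$$\Phi(W)=\varphi_1W+H,\qquad H(x,y)=\langle W_x,MW_y\rangle,\qquad M=\sum_{\ell\ge2}\varphi_\ell W^{\ell-2}.\tag{15}$$

The operator $M$ preserves positivity, so $H$ is symmetric and nondecreasing in each variable. Hence the scheme (8) preserves nestedness for small $h$.

Start $U^{(n)}$ from the formula for $V_{-n}$, with $x$ and $y$ clipped to $[-n,n]$. For large $n$ this kernel is nested, and it is within $O(e^{-\beta n})$ of $V_{-n}$ for every $\beta$. So $U_t$ is nested.

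On symmetric kernels, $\Phi$ is the gradient of

$$\mathcal E(W)=\sum_{\ell\ge1}\frac{\varphi_\ell}{\ell+1}\operatorname{tr}W^{\ell+1}.$$

Eq. (7) gives $d\mathcal E(U_t)/dt=\|\dot U_t\|^2$. Therefore $\mathcal E(U_t)\ge\mathcal E(U_0)>\mathcal E(g)$ for $t\ge0$.

Nested kernels form a compact subset of $L^2$: averaging over an $n\times n$ grid of equal measures changes one by at most $2G/n$ in $L^1$. A nested kernel with constant degree is itself constant. By compactness, $\|U_t1\|^2\ge g^2(1+q)$ for some $q>0$ and all $t\ge0$.

Two adjacent synapses have joint strength $\|U_t1\|^2$, or $\|U_t\|^2\ge\|U_t1\|^2$ if they are reciprocal. Harris's inequality states that nonnegative nondecreasing functions of independent variables satisfy $\mathbb E\prod f_i\ge\prod\mathbb Ef_i$ [23]. Applying it to the $\nu$ pairs and the remaining single synapses proves part (a). ∎

### Saturation of the weights

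We prove Theorem 2(b). Now $\varphi_1=\Phi'(0)>0$.

**Step 1: individual entries.** One step of (8) multiplies the $L^2$ distance between two rows by at most

$$1+h\sum_\ell\varphi_\ell\|W\|_{\rm op}^{\ell-1}\le1+h\big(\lambda+C\|W-g\|\big).$$

Their supremum distance grows by a factor of at most $1+h\varphi_1$, plus $Ch$ times their $L^2$ distance.

The initial kernel of $U^{(n)}$ has Lipschitz constant $O(e^{-\lambda n})$. Also $\|U^{(n)}_t-g\|\le Ce^{\lambda t}$ and $\varphi_1<\lambda$. So the $U^{(n)}$ are uniformly Lipschitz in $(t,x,y)$ on bounded time intervals, and the same holds for $U$. Pass to a weak-* limit of the bounded functions $\theta$. Every entry then satisfies

$$\dot U_t(x,y)=\varphi_1U_t(x,y)+H_t(x,y)-\theta(t)\tag{16}$$

for almost every time at which it is interior.

The row estimate shows that equal rows stay equal. A zero row stays zero, because $\theta\ge0$ in (8) and $\|\Phi(W)_x\|\le C\|W_x\|$.

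Any two rows $x<x'$ differ at sufficiently negative times. Indeed, if they agree at time $t$, the degree is constant on $[x,x']$. For very negative $t$ this forces $\|U_t-V_t\|\ge ce^{\lambda t}$, contrary to Eq. (14).

Finally, we have the strict inequality

$$H(x',y)>H(x,y)\quad\text{if } x<x',\ U_x\ne U_{x'}\text{ and }U(x,y)>0.\tag{17}$$

The difference is at least $\varphi_3\iint(U_{x'}-U_x)(z)\,U(z,w)\,U(w,y)$. By nestedness, the integrand is positive whenever $U(x',z)>U(x,z)$ and $w\ge x'$.

**Step 2: limit points.** Let $\Omega$ be the set of limit points of $U_t$ as $t\to\infty$. It is nonempty by compactness. Since $\mathcal E$ is bounded,

$$\int_0^\infty\|\dot U_t\|^2\,dt<\infty.\tag{18}$$

By continuous dependence, each $U^*\in\Omega$ is a nested equilibrium. Let $I(U^*)$ be its set of interior entries. There is a constant $\theta^*$ such that $f^*=\Phi(U^*)-\theta^*$ vanishes almost everywhere on $I(U^*)$.

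Both $\varphi_1U^*$ and $H^*$ are monotone. So $U^*$ is constant on the rectangle between any two coordinatewise ordered zeros of $f^*$. By Lebesgue's density theorem, almost every point of $I(U^*)$ lies in an open rectangle on which $U^*$ has a constant interior value. We call such a rectangle a *flat block*. Nested kernels that converge to $U^*$ in $L^2$ converge uniformly on compact subsets of a flat block, by monotonicity.

It remains to show that $|I(U^*)|=0$ for every $U^*\in\Omega$.

**Step 3: the trajectory cannot converge to a kernel with a flat block.** Suppose $U_t\to U^*$. Let $(x,y)$ and $(x',y)$, with $x<x'$, lie in a flat block of value $c_0\in(0,G)$. Both entries are eventually interior. Their difference $\Delta\ge0$ then satisfies

$$\dot\Delta=\varphi_1\Delta+H(x',y)-H(x,y).\tag{19}$$

Since $\Delta$ is bounded, it must vanish. By Eq. (17), the two rows eventually coincide.

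Let $s$ be the first time at which they coincide, which is finite by Step 1. Suppose their common row has an interior entry at time $s$. In that column, Eqs. (17) and (19) make the nonnegative difference strictly increasing just before $s$. It cannot then vanish at $s$. So the common row takes only the values $0$ and $G$, and by continuity it is constant. It is not zero, since zero rows stay zero.

Call a neuron *full* if its row equals $G$ identically at some time. We have shown that $x$ is full, and by symmetry so is $y$. When row $x$ equals $G$, so do all higher rows, and these rows remain equal afterwards. Consequently $U^*=c_0$ on $[x,\infty)\times[y,\infty)$, and $U^*\le c_0$ almost everywhere.

Almost every nonzero entry of $U^*$ is therefore in a flat block, and both its coordinates are full. But conservation of weight gives $|[x,\infty)|\le p$ for each full $x$. The full neurons thus have measure at most $p$, so

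$$g=\langle U^*\rangle\le c_0p^2<g,$$

a contradiction.

**Step 4: a flat block would force convergence.** Suppose some point of $\Omega$ has a flat block. Choose a compact rectangle $R$ of positive measure inside it. Choose an open $L^2$ neighborhood $\mathcal O$ of that point in which every nested kernel is interior on $R$. Let $\vartheta(W)$ be the average of $\Phi(W)$ over $R$. This function is Lipschitz in $L^2$, and it equals $\theta^*$ at nested equilibria in $\mathcal O$.

Given $\varepsilon>0$, choose $U^*\in\Omega\cap\mathcal O$ with $|I(U^*)|$ within $\varepsilon$ of its supremum over $\Omega\cap\mathcal O$. Suppose $U_t$ does not converge to $U^*$. For every small $\delta$, there are intervals $[s_n,t_n]$ with $s_n\to\infty$ such that

- $\|U_t-U^*\|\le\delta$ on $[s_n,t_n]$;
- $U_{s_n}\to U^*$ and $U_{t_n}\to U^{**}$, in $L^2$ and almost everywhere;
- $U^{**}\in\Omega\cap\mathcal O$ and $\|U^{**}-U^*\|=\delta$.

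We claim that

$$\|U^{**}-U^*\|_\infty\le C\delta,\tag{20}$$

with $C$ independent of $\varepsilon$ and $\delta$.

By Eq. (18), for almost every $(x,y)$ the functions $\dot U(x,y)^2$, $\|\dot U_x\|^2$ and $\|\dot U_y\|^2$ are integrable over $t\ge0$. Fix such a point at which both sequences converge, and suppose

$$U^*(x,y)<c_1<c_2<U^{**}(x,y).$$

For large $n$, choose $[s,t]\subset[s_n,t_n]$ on which this entry passes from $c_1$ to $c_2$ while staying between them. By Eq. (16),

$$\Phi(U)(x,y)-\vartheta(U)=\dot U(x,y)-|R|^{-1}\int_R\dot U$$

on time neighborhoods of $s$ and $t$ whose length does not depend on $n$. The left side is uniformly Lipschitz in time. The $L^2$ norm of the right side on these neighborhoods tends to zero. Hence the left side tends to zero at both $s$ and $t$, and

$$\varphi_1(c_2-c_1)+H_t(x,y)-H_s(x,y)\le C\delta+o(1).\tag{21}$$

We next show that rows $x$ and $y$ hardly decrease between $s$ and $t$. For any $z$, the differences $U(x,z)-U(x,y)$ and $H(x,z)-H(x,y)$ cannot have opposite signs. At almost every time when $\dot U(x,z)\ne0$, Eq. (16) thus gives

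$$|\dot U(x,z)-\dot U(x,y)|\ge\varphi_1|U(x,z)-U(x,y)|.$$

It follows that, almost everywhere on $[s,t]$,

$$\varphi_1\operatorname{dist}\big(U(x,z),[c_1,c_2]\big)\,|\dot U(x,z)|\le2\dot U(x,z)^2+\dot U(x,y)^2.$$

Let $\omega(z)=(U_s(x,z)-U_t(x,z))_+$. If $z>y$, the entry $(x,z)$ ends at or above $c_2$. If $z<y$, it starts at or below $c_1$. In either case it crosses an interval of length $\omega(z)$ outside $(c_1,c_2)$. Integrating over time and then over $z$ gives

$$\tfrac12\varphi_1\|\omega\|^2\le\int_s^t\big(2\|\dot U_x\|^2+\dot U(x,y)^2\big)\to0.$$

The same holds for row $y$.

In Eq. (15), $M_s$ preserves positivity and $\|M_t-M_s\|_{\rm op}\le C\delta$. Therefore $H_t(x,y)\ge H_s(x,y)-C\delta-o(1)$. With Eq. (21), this gives $c_2-c_1\le C\delta$. If the entry decreases instead, the same argument bounds the increase of the two rows. This proves Eq. (20).

By Eqs. (15) and (20), $\|f^{**}-f^*\|_\infty\le C\delta$. Let $(\mu_i,e_i)$ and $(\mu_j',e_j')$ be complete orthonormal eigensystems of $U^*$ and $U^{**}$. The two kernels have equal means, and $\Phi'\ge c>0$ on $[-\rho,\rho]$. Hence

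$$\langle U^{**}-U^*,f^{**}-f^*\rangle=\sum_{i,j}(\mu_j'-\mu_i)\big(\Phi(\mu_j')-\Phi(\mu_i)\big)\langle e_i,e_j'\rangle^2\ge c\delta^2.$$

The integrand on the left vanishes where both kernels are interior. Once $C\delta<G$, it also vanishes where neither is interior, since the two kernels then agree. Thus

$$c\le C\,|I(U^*)\,\triangle\,I(U^{**})|.$$

By Eq. (20), $|I(U^*)\setminus I(U^{**})|\to0$ as $\delta\to0$. By the choice of $U^*$, the symmetric difference has measure at most $\varepsilon+o(1)$. Taking $\varepsilon$ and then $\delta$ small gives a contradiction.

Hence $U_t\to U^*$, and $U^*$ has a flat block. Step 3 excludes this. Every point of $\Omega$ is therefore a threshold kernel, which proves Theorem 2(b). ∎

### Stability of saturated networks

**Lemma.** *Assume $S_{10}>0$ and Eq. (5). Put $w=W/G$ and measure time in units of $1/S_{10}$. If a solution stays within $\delta\le1$ of a $\{0,1\}$-valued kernel in $L^2$ for one unit of time, it stays within $C\sqrt\delta$ of that kernel forever. The constant depends only on the Lipschitz constant of the rescaled drift.*

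*Proof.* The rescaled drift is $w+E(w)$, with $\|E\|_\infty\le1/12$. Define

$$m_0(w)=\int(1-w)\mathbf 1_{w>0}=|\{w>0\}|-p,\qquad m_1(w)=\int w\,\mathbf 1_{w<1}.$$

We first show that a solution starting at $w$ never moves farther than $6\min(m_0,m_1)$ from it in $L^1$. It suffices to show this for the scheme (8) with $h\le1$.

As long as no entry leaves $0$, the support can only shrink. So $m_0$ does not increase. Each iterate is at $L^1$ distance $m_0(w)$ from the indicator of the initial support, and hence within $2m_0(w)$ of $w$.

Now consider a step $w\mapsto w'$ in which a set of positive measure leaves $0$. This requires $\theta<1/12$. Let $A=\{w>0,\ w'<1\}$. Entries that decrease lie in $A$ and lose at most $h/6$. Entries of $A$ with $w>1/6$ gain at least $h(w-1/6)$. Conservation gives $\int_A(w-1/6)_+\le|A|/6$, so $\int_Aw\le|A|/3$.

Since $|A|\le\int_Aw+m_0(w)$, we obtain $\int_Aw\le m_0(w)/2$. The total weight on $\{w'<1\}$ cannot have increased, so

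$$m_1(w')\le\int_Aw\le m_0(w)/2.$$

The step itself has $L^1$ length at most $h|A|/3\le m_0(w)$.

Now repeat the argument with the two bounds exchanged, using the symmetry $w\mapsto1-w$. Each exchange halves the relevant quantity. The total displacement is at most $3m_0(1+\frac12+\cdots)=6m_0$, and likewise at most $6m_1$.

On the unit interval in the hypothesis, the drift varies by at most $C\delta$ in $L^2$. Integrating Eq. (7) gives $\int\|\dot w\|^2\le C\delta$. Choose a time at which Eq. (2) holds and $\|\dot w\|^2\le C\delta$. If $\theta\ge1/2$ then, all entries in $(0,1/4]$ move with speed at least $1/6$. Consequently

$$m_0\le36\|\dot w\|^2+4\int w(1-w)\le C\delta.$$

If $\theta<1/2$, the same bound holds for $m_1$. The displacement bound now proves the lemma, since the weights lie in $[0,1]$. ∎

To prove Theorem 2(c), fix $\delta>0$. Every point of $\Omega$ is an equilibrium threshold kernel. Hence $U$ stays within $\delta$ of one for a unit of rescaled time. By Theorem 1, the finite network stays within $2\delta$ of it over the corresponding interval, with probability tending to one. The lemma controls both at all later times. Letting $\delta\to0$ proves both assertions. ∎

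### The exponential model

**Proof of Corollary 3.** Take $\tau_s=1$. Since $K$ is a probability density, $|S_{mn}|\le1/\tau_+$. The summability in (A) follows from $\rho<1$.

For $|z|<1$, we have $\sum_{m\ge1}z^{m-1}K^{*m}(s)=e^{-(1-z)s}\mathbf 1_{s>0}$. Its convolution with its reflection is $e^{-(1-z)|s|}/(2(1-z))$. With $z$ in place of $g$, it follows that

$$P=\frac1{1+(1-z)\tau_+},\qquad D=\frac1{1+(1-z)\tau_-},\qquad \Gamma=\frac{z(P-D)}{2(1-z)}.$$

Setting $z=g$ gives Eq. (6). It also gives

$$\lambda\ge P+D>\frac1{1+\tau_+}+\frac1{1+\tau_-}=\lambda_0>0.$$

So (A) holds when $\chi\ne2$. Moreover,

$$\Phi(z)=z(P+\Gamma-D)=\frac{(\tau_--\tau_+)\,z(2-z)}{2\,(1+(1-z)\tau_+)\,(1+(1-z)\tau_-)}.$$

This is a positive multiple of $z(2-z)/[(1-a_+z)(1-a_-z)]$, where $a_\pm=\tau_\pm/(1+\tau_\pm)$. If $\chi>2$, then $\tau_->4$ and $a_->1/2$. The series of $(2-z)/(1-a_-z)$ then has positive coefficients, so every $\varphi_\ell>0$.

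With $v=1-z>0$, the derivative $\Phi'(z)$ has the sign of

$$2v(1+\tau_+\tau_-)+(1+v^2)(\tau_++\tau_-),$$

which is positive. ∎

**Proof of Theorem 4.** As $G\to0$ at fixed $\chi$, the width $\tau_-$ is of order $1/G$. Thus $S_{01}=O(G)$, while $S_{10}$ is fixed. In the units of the lemma, the drift is $w+E(w)$. The term $E$ is $O(G)$ in supremum norm on admissible kernels, and is $O(G)$-Lipschitz on bounded subsets of $L^2$. In particular, Eq. (5) holds for small $G$.

Shift time so that the leading term of $U_t/G-p$ has amplitude $1$ at $t=0$. In the rescaled Eq. (12), $\mathcal L$ is the identity plus $O(G)$, and $Q$ is $O(G)$. The contraction and Eq. (14) therefore hold with constants uniform in $G$. The rescaled curve $V_t$ converges to $p+e^t(x+ky)$.

By continuous dependence, $U_t/G$ converges locally uniformly in time to the solution for $E=0$ that satisfies Eq. (14) with this curve. We claim that this solution is

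$$w^0_t=\operatorname{clip}_{[0,1]}\big(e^t(x+ky)+c_t\big),$$

where $c_t$ is fixed by $\langle w_t^0\rangle=p$.

This kernel is the projection of $p+e^t(x+ky)$ onto the admissible set, so it satisfies Eq. (14). Its interior entries obey $\dot w^0=w^0-\theta$, with $\theta=c_t-\dot c_t$. Conservation makes $\theta$ the average of the interior entries, so $0<\theta<1$. The drift therefore points outward at both bounds, which proves the claim.

As $t\to\infty$, $w^0_t$ tends to the indicator in Theorem 4. Given $\delta>0$, choose a late unit interval and then take $G$ small. By Theorem 1, the finite network stays within $\delta$ of the indicator on that interval, with probability tending to one. The lemma, with $C\sqrt\delta\le\varepsilon$, completes the proof. ∎

### Slow learning in the spiking network

We prove Proposition 5 by a standard averaging argument. Here $N$ is fixed, and constants may depend on it.

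By thinning, the spikes can be realized as a subset of a stationary Hawkes process with baseline $r$ and all weights $G/N$. This process is subcritical, so its Poisson cluster representation [13] gives finite moments of all orders. The same holds, uniformly in time, for the summed sizes of the STDP increments in a unit interval, before multiplication by $\eta$. Hence the rescaled weight paths are tight, their limits are Lipschitz, and their sums of squared increments vanish.

Divide spiking time into blocks of fixed length $\ell$. With probability $1-O(\eta)$, the spikes in a block agree with those of the network whose weights are frozen at its start.

For frozen weights, all stationary rates equal $r$. Hawkes's covariance formula [13] shows that the stationary sum of increments over a block has mean $\ell rF(W)/N$. The cluster representation bounds its variance by $C\ell$, and the effect of the preceding history by $C$ in $L^1$, uniformly on $\mathcal W$. Thus replacing the sum by this mean has expected error at most $C\sqrt\ell+o(1)$ per block.

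Projection onto $\mathcal W$ cannot increase the distance to a fixed $Y\in\mathcal W$. Sum this inequality over the spikes, let $\eta\to0$, and then let $\ell\to\infty$. Every limiting path satisfies

$$\|W_t-Y\|^2-\|W_s-Y\|^2\le2\int_s^t\langle W-Y,F(W)\rangle.$$

Differentiating, for a countable dense set of $Y$, shows that $F(W)-\dot W$ is normal to $\mathcal W$. This is Eq. (2), whose solution is unique. ∎
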